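\documentclass{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm,url}
\parskip=\smallskipamount

\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\1}{\mathbf 1}
\newcommand{\wn}[1]{\bigl\|#1\bigr\|_\infty^{\w}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Supremum--Norm Convergence for Step--Asynchronous
Successive Overrelaxation on M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonnegative matrix, let $\w>0$ satisfy $A\w\leq\sigma\w$, and let
$s>\sigma$. Vigna proved that, when the relaxation parameter lies in an explicit
interval, each iteration of step-asynchronous successive overrelaxation for
$(sI-A)\x=\bm b$ contracts the $\w$-norm of the error by an explicit factor
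$r<1$. We prove this theorem, with the same interval and the same factor, from
one estimate: the new error is at most $r$ times the larger of the old error and
the new error. The argument uses no induction, no update order and no splitting
of the matrix or of its rows. We also derive Vigna's companion theorem, that
such a $\w$ can be computed whenever $\sigma>\rho(A)$, from a classical
telescoping identity in place of Perron--Frobenius theory.
\end{abstract}

\noindent\textbf{Mathematical Subject Classification:} 65F10

\noindent\textbf{Keywords:} Successive overrelaxation; M-matrices; weighted
supremum norms

\section{Introduction}

Our subject is the certification, \emph{in $\ell_\infty$ norm}, of approximate
solutions of $(sI-A)\x=\bm b$, where $A$ is nonnegative and $s>\rho(A)$, so that
$sI-A$ is a nonsingular M-matrix~\cite{BP94}. The approximations are produced by
successive overrelaxation (SOR) running on several cores, each of which may see
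either the old or the new value of a variable. Katz's index and PageRank are
typical applications; there, $A$ is huge and often reducible.

Vigna~\cite{Vig14} addressed this problem with two theorems. The first says that
if $\w>0$ and $A\w\leq\sigma\w$ with $\sigma<s$, then for an explicit range of
relaxation parameters the error contracts in $\w$-norm by an explicit factor
$r<1$. The second constructs such a $\w$ for every $\sigma>\rho(A)$. They appear
below as Theorems~\ref{teo:conv} and~\ref{teo:suitable}. Neither statement is
ours, and we prove both in full.

We know of two ways to obtain contraction estimates of this type. The first is
\emph{induction along the update order}: the coordinates already updated obey
the bound, hence so does the next one. This is the method of~\cite{Vig14}; it is
found in Sassenfeld's criterion~\cite{Sas51} and throughout the theory of
asynchronous iterations~\cite{BT89}.

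The second, which is the closest to ours, is the textbook \emph{extremal
coordinate} proof for the Gau\ss--Seidel method on diagonally dominant matrices
(see, e.g.,~\cite{Tro}). One selects a coordinate where the new error is
largest, splits that row into a part reading new values and a part reading old
ones, and solves for the new error. The result is a quotient depending on the
split, and a further inequality is needed to compare it with $r$.\footnote{There
are also short proofs based on eigenvalues, such as Bagnara's~\cite{Bag95}. They
bound the spectral radius of one iteration matrix, which by itself gives neither
a contraction in a prescribed norm nor convergence when the matrix changes at
each step.}

The work in both methods comes from treating old and new values differently, and
our observation is that there is no need to do so. If $E$ and $E'$ are the
$\w$-norms of the error before and after an iteration, then \emph{every} value
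read during that iteration has weighted error at most $\max\{E,E'\}$. The
estimate one would write for a Jacobi iteration therefore applies as it stands,
and gives
\[
E'\leq r\max\{E,E'\}.
\]
Since $r<1$, the maximum is $E$, and the contraction is proved.

The ingredients are old. The row estimate, and the resulting range for the
relaxation parameter, are standard in chaotic relaxation~\cite{CM69} (see
also~\cite[Theorem~3]{CFS20}). Discarding a term from a maximum because $r<1$ is
routine in metric fixed-point theory~\cite{Cir71}. We are not aware of an
earlier proof of Theorem~\ref{teo:conv} combining them in this way, although an
argument so elementary may have been noticed for the sequential method.

As for Theorem~\ref{teo:suitable}, the proof in~\cite{Vig14} perturbs $A$ into a
positive matrix, applies the Perron--Frobenius theorem and the continuity of the
spectral radius, and finally expands the eigenvector in a Neumann series (the
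same perturbation is used in~\cite[Lemma~2]{CFS20}). The series alone is enough.
This use of it is classical in the theory of M-matrices~\cite{BP94}, and here we
claim a simplification only with respect to~\cite{Vig14}.

\section{Step-asynchronous SOR}

Throughout, $A=(a_{ij})$ is a real $n\times n$ matrix, and inequalities and
absolute values of vectors are taken coordinatewise. Starting from an arbitrary
$\x^{(0)}$, \emph{step-asynchronous SOR} with parameter $\omega$ for the problem
$(sI-A)\x=\bm b$ produces vectors satisfying
\begin{equation}
\label{eq:sor}
x_i^{(t+1)}=(1-\omega)x_i^{(t)}+\frac{\omega}{s-a_{ii}}
\Bigl(b_i+\sum_{j\neq i}a_{ij}\,y_{ij}^{(t)}\Bigr),
\qquad y_{ij}^{(t)}\in\bigl\{x_j^{(t)},x_j^{(t+1)}\bigr\}.
\end{equation}
Here $y_{ij}^{(t)}$ is the value of the $j$-th variable that is read while
updating the $i$-th one.

In~\cite{Vig14} each iteration comes with a total preorder on the indices, and
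the new value $x_j^{(t+1)}$ may be chosen only if $j$ strictly precedes $i$.
This condition makes~(\ref{eq:sor}) an explicit algorithm, but our proof never
uses it: Theorem~\ref{teo:conv} holds for every sequence
satisfying~(\ref{eq:sor}).

\section{Suitability and contraction in $\w$-norm}

We adopt the terminology of~\cite{Vig14}.

\begin{definition}
Let $\w>0$. The \emph{$\w$-norm} of $\x$ is $\|\x\|_\infty^\w=\max_i|x_i|/w_i$.
We call $\w$ \emph{$\sigma$-suitable} for $A$ when $A\w\leq\sigma\w$.
\end{definition}

\begin{theorem}
\label{teo:conv}
Let $A$ be nonnegative, let $\w$ be $\sigma$-suitable for $A$, and let
$s>\sigma$. Put
\[
q=\max_k\frac{\sigma-a_{kk}}{s-a_{kk}},\qquad r=|1-\omega|+\omega q,
\]
and assume $0<\omega<2/(1+q)$. Then $r<1$, and step-asynchronous SOR converges
to $\bar\x=(sI-A)^{-1}\bm b$, with
\[
\wn{\bar\x-\x^{(t+1)}}\leq r\wn{\bar\x-\x^{(t)}}
\quad\text{and}\quad
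\wn{\bar\x-\x^{(t+1)}}\leq\frac r{1-r}\wn{\x^{(t+1)}-\x^{(t)}}
\]
for all $t$.
\end{theorem}

\begin{proof}
We first check that the statement makes sense. Suitability means that
\begin{equation}
\label{eq:row}
0\leq\sum_{j\neq i}a_{ij}w_j\leq(\sigma-a_{ii})w_i\qquad\text{for all $i$,}
\end{equation}
so $a_{ii}\leq\sigma<s$, $0\leq q<1$ and
$r=\max\{1-\omega(1-q),\,\omega(1+q)-1\}<1$. The matrix $sI-A$ is invertible
because $A\z=s\z$ implies $s|\z|\leq A|\z|\leq\sigma\|\z\|_\infty^\w\w$, and
hence $\z=0$.

Now fix $t$, let $E$ and $E'$ be the $\w$-norms of $\bar\x-\x^{(t)}$ and
$\bar\x-\x^{(t+1)}$, and let $m=\max\{E,E'\}$. Whichever value is read, we have
$\bigl|\bar x_j-y_{ij}^{(t)}\bigr|\leq mw_j$. The constant sequence $\bar\x$ also
satisfies~(\ref{eq:sor}), so subtracting and using~(\ref{eq:row}) we obtain
\[
\bigl|\bar x_i-x_i^{(t+1)}\bigr|
\leq|1-\omega|\,mw_i+\frac{\omega}{s-a_{ii}}\sum_{j\neq i}a_{ij}\,mw_j
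\leq rmw_i
\]
for all $i$; that is, $E'\leq r\max\{E,E'\}$. If $E'>E$ this would read
$0<E'\leq rE'$, which is impossible. Thus $E'\leq rE$, which is the first bound
and implies convergence. The second bound follows by rearranging
\[
E'\leq rE\leq rE'+r\wn{\x^{(t+1)}-\x^{(t)}}.\qedhere
\]
\end{proof}

We remark that the theorem is not vacuous when the choices in~(\ref{eq:sor})
respect no order, for instance when two variables each read the new value of the
other. For fixed choices, (\ref{eq:sor}) is a square linear system in
$\x^{(t+1)}$. Under the hypotheses of the theorem it has exactly one solution:
its homogeneous version is the case $\bm b=\x^{(t)}=0$, where $E'\leq rE=0$.

Since $\|\x\|_\infty\leq\max_iw_i\,\|\x\|_\infty^\w$ and
$\|\x\|_\infty^\w\leq\|\x\|_\infty/\min_iw_i$, we recover the computable bound
in the ordinary supremum norm.

\begin{corollary}
\label{cor:sup}
Under the hypotheses of Theorem~\ref{teo:conv},
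\[
\bigl\|\bar\x-\x^{(t+1)}\bigr\|_\infty\leq
\frac{\max_iw_i}{\min_iw_i}\,\frac r{1-r}\,
\bigl\|\x^{(t+1)}-\x^{(t)}\bigr\|_\infty.
\]
The Gau\ss--Seidel value $\omega=1$ is always admissible, and gives $r=q$.
\end{corollary}

\section{Computing a suitable vector}

It remains to produce the vector $\w$. We write $\1$ for the all-ones vector.

\begin{theorem}
\label{teo:suitable}
Let $A$ be nonnegative and $\sigma>\rho(A)$. Then the vectors
\[
\w_\sigma^{(k)}=\sum_{i=0}^k(A/\sigma)^i\1
\]
converge to a vector $\w_\sigma>0$ satisfying $A\w_\sigma<\sigma\w_\sigma$. In
particular, $\w_\sigma$ is $\sigma$-suitable for $A$, and so is
$\w_\sigma^{(k)}$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Let $B=A/\sigma$. By the Jordan normal form, the entries of $B^k$ are
$O(\beta^k)$ for any $\beta$ with $\rho(B)<\beta<1$. Thus the limit $\w_\sigma$
exists, and $\w_\sigma\geq\w_\sigma^{(k)}\geq\1$ because $B\geq0$. Telescoping,
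\begin{equation}
\label{eq:tel}
\w_\sigma^{(k)}-B\w_\sigma^{(k)}=\1-B^{k+1}\1\longrightarrow\1
\qquad\text{as $k\to\infty$.}
\end{equation}
So the left-hand side is positive for all large $k$, and its limit
$\w_\sigma-B\w_\sigma$ is positive, too.
\end{proof}

The vectors are computed by the recurrence
$\w_\sigma^{(k+1)}=\1+A\w_\sigma^{(k)}/\sigma$, and the product
$A\w_\sigma^{(k)}$ also serves to test suitability. Identity~(\ref{eq:tel}) says
exactly when the test succeeds: $\w_\sigma^{(k)}$ is $\sigma$-suitable if and
only if $\bigl\|A^{k+1}\bigr\|_\infty\leq\sigma^{k+1}$.

\section{Conclusions}

Given a nonnegative $A$ and $\rho(A)<\sigma<s$, Theorem~\ref{teo:suitable}
yields a $\sigma$-suitable vector after finitely many matrix--vector products.
For $0<\omega<2/(1+q)$, Theorem~\ref{teo:conv} and Corollary~\ref{cor:sup} then
certify the accuracy of every step-asynchronous SOR iterate. The schedule of the
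updates plays no part in the analysis, because old and new values can be bounded
by the same quantity.

\end{document}
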